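# Optimal One-Pass Linear Regression for Every Prior Through Dual Averaging and Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well Gaussian linear regression can be learned in one pass with subquadratic memory. We propose a dual averaging algorithm, DDA, that stores four vectors and accesses the prior only through its Gaussian denoiser. For every bounded prior and fixed positive noise level, DDA with $(1+o(1))n$ samples attains, with probability $1-o(1)$, a test error within a factor $1+o(1)$ of that of any learner with $n\gg\sqrt d$ samples, $o(n^2)$ bits of memory, and unlimited computation. The reason is that the dual average is an approximately sufficient statistic against all such learners. For priors with i.i.d. coordinates, we obtain the optimal learning curve explicitly, which shows that a curve known from statistical physics cannot be beaten with $o(d^2)$ bits. For noiseless regression on the sphere, we show that root mean squared error $\varepsilon$ requires $(2-o(1))d\log(1/\varepsilon)$ samples, so the Kaczmarz method has the optimal leading constant.

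## 1 Introduction

A learner that cannot store its data must decide what to retain from each sample. We study this decision in the model
$$
\theta\sim\pi,\qquad x_t\sim N(0,I_d),\qquad y_t=\langle x_t,\theta\rangle+\sigma\xi_t,\qquad \xi_t\sim N(0,1),\tag{1}
$$
with all draws independent. The prior $\pi$ describes the structure of the target, such as sparsity, discrete values, or the output of a generative model. The test error of an estimate $W$ is
$$R(W):=\|\theta-W\|^2+\sigma^2 .$$
The posterior depends on the Gram matrix of the data, which takes quadratic space. What is the smallest test error achievable in one pass with less space, and which algorithm achieves it?

Earlier work approaches this question from two sides. On the algorithmic side, optimal and Bayesian on-line learning has been studied in statistical physics since Kinouchi and Caticha (1992) and Opper (1996). Rossi et al. (2016) and Manoel et al. (2017) derived learning curves for (1) with product priors. These curves describe particular algorithms or restricted families of them, and do not exclude a better use of the same memory. For sparse targets, Steinhardt et al. (2014) and Bekri et al. (2022) give streaming methods with guarantees up to constant or logarithmic factors.

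On the other side, memory–sample lower bounds apply to all algorithms (Steinhardt and Duchi, 2015; Raz, 2016; Sharan et al., 2019). They give orders of magnitude for specific hard priors. That does not determine a learning curve, because a constant factor in the sample size can separate a useless estimate from an almost exact one. We know of no published result that determines the optimal curve, even for a Gaussian prior.

Our starting point is the RMDA algorithm of Huang and Lee (2022), which builds on regularized dual averaging (Xiao, 2010). They show that a weighted average of past stochastic gradients has vanishing variance without any finite-sum structure. A structure-inducing map applied to this average can therefore identify the structure of the limit point. We use this idea for a different purpose. With inverse-variance weights, the dual average behaves like a direct observation of $\theta$ in Gaussian noise of vanishing variance. We compute the rate at which it gains information about $\theta$, and prove that no learner with small memory gains information faster.

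Our contributions are as follows.

- ***A speed limit.*** Up to lower-order terms, a small-memory learner with current test error $R$ gains at most $\frac12(1-\sigma^2/R)$ nats per sample, whatever the prior (Lemma 3).
- ***Sufficiency of the dual average.*** Given the state of DDA, the state of any such learner carries only $o(n)$ further nats about $\theta$ (Theorem 1).
- ***Optimality for every prior.*** With a vanishing fraction of extra samples, DDA matches the test error of any such learner with high probability (Theorem 2).
- ***Exact answers.*** We obtain the optimal learning curve for every i.i.d. prior with finite variance (Theorem 3) and the sharp constant for noiseless regression (Theorem 4).

The closest lower bounds are in recent preprints on noiseless regression on the sphere. OpenAI (2026a) proves that $\Omega_A(d\log(1/\varepsilon))$ samples are necessary with $Ad^2$ bits, and OpenAI (2026c) gives the explicit bound $2^{-16}d\log_2(1/\varepsilon)$ for $o(d^2)$ bits. OpenAI (2026b) uses posterior replicas to bound the information in a finite message. Our Lemma 3 also uses replicas, and obtains the exact leading term for all priors and noise levels. Unlike OpenAI (2026a), we do not treat $Ad^2$ bits with $A$ large.

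## 2 Algorithm

For $V\in\mathbb R^d$ and $\alpha\ge0$, define
$$
\Phi(V,\alpha):=\log\int e^{\langle V,u\rangle-\alpha\|u\|^2/2}\,\pi(du),\qquad
\pi_{V,\alpha}(du):=e^{\langle V,u\rangle-\alpha\|u\|^2/2-\Phi(V,\alpha)}\,\pi(du).
$$
Thus $\pi_{V,\alpha}$ is the posterior of $\theta$ given an observation $V\sim N(\alpha\theta,\alpha I)$. Its mean $D(V,\alpha):=\nabla_V\Phi(V,\alpha)$ is the Gaussian denoiser of $\pi$. Such a denoiser is the proximal operator of a possibly nonconvex regularizer (Gribonval, 2011), and it takes the place of the proximal step of RMDA.

> **Algorithm 1: Denoised dual averaging, DDA$(m,\gamma,L)$**
>
> Set $V_0=0$, $\alpha_0=0$, $W_0=D(0,0)$. For $k=1,\dots,L$:
>
> 1. Read $m$ new samples. With $r_i=y_i-\langle x_i,W_{k-1}\rangle$, accumulate $g_k=\sum_i r_ix_i$ and $Q_k=\sum_i r_i^2$.
> 2. Let $\eta_k$ be the largest number $e^{\gamma j}$, $j\in\mathbb Z$, not exceeding $e^{-\gamma}m^2/Q_k$. Put $\kappa_k=\eta_kQ_k/m^2\in(e^{-2\gamma},e^{-\gamma}]$.
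> 3. Draw $\zeta_k\sim N(0,I)$ and set
> $$V_k=V_{k-1}+\eta_k\left(W_{k-1}+g_k/m\right)+\sqrt{\eta_k(1-\kappa_k)}\,\zeta_k,\qquad \alpha_k=\alpha_{k-1}+\eta_k .$$
> 4. Draw $u_k\sim\mathrm{Unif}[0,1]$ and $\zeta_k'\sim N(0,I)$, and set
> $$W_k=D\Big((1-u_k)V_{k-1}+u_kV_k+\sqrt{\eta_ku_k(1-u_k)}\,\zeta'_k,\ \ \alpha_{k-1}+u_k\eta_k\Big).$$
>
> Output $W_{\rm out}=W_{k-1}$ for the $k$ with the smallest $Q_k$.

The vector $-g_k/m$ is a stochastic gradient of $R/2$. Apart from a little added noise, $V_k/\alpha_k$ is therefore a weighted average of gradient steps, with a moving center as in McMahan (2011). The weight $\eta_k$ is roughly the inverse variance of a coordinate of this gradient. Step 4 mixes two consecutive dual vectors by sampling a Brownian bridge between them. This makes the error of $W_k$ representative of the whole block, even when the denoiser changes abruptly.

DDA makes one denoiser call per block and $O(d)$ further operations per sample. It does not rely on infinite precision: Appendix C implements it with $dL$ times a logarithmic number of bits.

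## 3 Analysis

We compare DDA with the following class of algorithms.

**Definition 1.** A *$b$-bit learner* has a random seed $\omega$, independent of $\theta$ and the data, and a state $S_t$ in a set of size $2^b$, with $S_0$ fixed. It updates $S_t=\phi_t(S_{t-1},x_t,y_t,\omega)$ and, after $n$ samples, outputs $\widehat W=\phi(S_n,\omega)$. The maps are arbitrary measurable functions and may depend on $\pi$, $\sigma$ and $n$.

Logarithms are natural. In this section $\sigma>0$, and $\pi$ is supported in the unit ball, which for bounded priors is a choice of scale. We fix
$$
\ell:=1+\log(1+4/\sigma^2),\qquad \gamma\in(0,1/10],\qquad m\ge2\gamma^{-4}.
$$
We write $R_k:=R(W_k)$, so that $\sigma^2\le R_k\le e^{\ell-1}\sigma^2$. The $\sigma$-field $\mathcal F_k$ contains $\theta$, $\omega$, and everything drawn through block $k$.

Our measure of progress for a general learner combines information and error.

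**Definition 2.** For side information $Z$, let $v(Z):=\mathbb E\big[\|\theta-\mathbb E[\theta\mid Z]\|^2\mid Z\big]+\sigma^2$ and
$$\Psi(Z):=I(\theta;Z)+m\,\mathbb E\log v(Z).$$

By Jensen's inequality, revealing a discrete variable $A$ costs at most its entropy:
$$\Psi(Z,A)\le\Psi(Z)+H(A).\tag{2}$$

### 3.1 Theoretical Results

The first lemma expresses the variance reduction of DDA. Each increment of the dual vector is within a few nats of a fresh Gaussian observation of $\theta$, regardless of the dimension and the block length.

**Lemma 1.** There is a distribution $\nu$, depending only on $(m,\gamma,\sigma)$, such that for all $k$,
$$
\mathrm{KL}\Big(\mathrm{Law}(\eta_k,V_k-V_{k-1}\mid\mathcal F_{k-1})\ \Big\|\ \nu(d\eta)\,N(\eta\theta,\eta I)\Big)\le \ell+2/\gamma .
$$

Next, DDA moves weight toward any point that predicts better than its current iterate. Define
$$
s_k(w):=\langle V_k,w\rangle-\tfrac12\alpha_k\|w\|^2-\Phi(V_k,\alpha_k),\qquad p_k(w):=s_k(w)-\tfrac12(1-\gamma)m\log R_k .
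$$
The function $s_k$ is the log-density of $\pi_{V_k,\alpha_k}$ with respect to $\pi$.

**Lemma 2.** Let $w$ be an $\mathcal F_{k-1}$-measurable point of the unit ball. On the event $R(w)\le R_{k-1}$,
$$
\mathbb E[p_k(w)-p_{k-1}(w)\mid\mathcal F_{k-1}]\ \ge\ \frac m2\Big(1-\frac{R(w)}{R_{k-1}}\Big)-3\gamma m .
$$

The proof uses the Itô calculation behind the I-MMSE identity (Duncan, 1970; Guo et al., 2005) and stochastic localization (Eldan, 2013). For $w=\theta$, the main term is $\frac m2(1-\sigma^2/R_{k-1})$. The next lemma gives an upper bound with the same main term for any short message.

**Lemma 3.** Let $\Xi=(X,y)$ be a block of $m$ samples whose design and noise are independent of $(\theta,Z)$. Let $T$ be computed from $(\Xi,Z)$ and fresh randomness, with $I(\Xi;T\mid Z=z)\le\gamma^3m^2/2$ for almost every $z$. Then there is a variable $U$, generated from $(\theta,\Xi,Z)$ and fresh randomness, such that
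$$
\Psi(Z,T,U)\le\Psi(Z)+\frac m2\,\mathbb E\Big(1-\frac{\sigma^2}{v(Z)}\Big)+4\gamma m .
$$

A single message can carry far more than $m/2$ nats about $\theta$, for example by naming one of many tight clusters. The lemma shows that such a gain is paid for by a drop in $\log v$, and these drops telescope.

The bound in Lemma 3 decreases as the error $v(Z)$ decreases. We exploit this by running DDA beside the competing learner on the same samples. The pair has error at most that of DDA, so it gains information no faster than DDA does alone.

**Theorem 1.** Suppose that
$$n\ge2\gamma^{-5}\,\ell\,\big(\ell+\sqrt{b+d}\,\big),\tag{3}$$
and set $K=\lceil\ell/\gamma\rceil$, $m=\lceil n/K\rceil$, $N=mK$. Run DDA and any $b$-bit learner on the same stream. Then $n\le N\le(1+\gamma)n$ and
$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\theta\mid\omega,S_n,V_K,\alpha_K)\ \big\|\ \pi_{V_K,\alpha_K}\big)\le10\gamma N .
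$$
In particular, $I(\theta;\omega,S_n\mid V_K,\alpha_K)\le10\gamma N$.

A small amount of extra information could still give a large reduction in error. However, Lemma 2 with $w=\widehat W$ shows that staying ahead of DDA consumes information at a linear rate. This yields the main result.

**Theorem 2.** Let $\delta\in(0,1/2]$ and $\gamma=\delta^3/400$, and assume (3). Take $K$ and $m$ as in Theorem 1, and $L=K+\lceil\delta K/2\rceil$. Then DDA$(m,\gamma,L)$ reads at most $(1+\delta)n$ samples, and for every $b$-bit learner that reads the first $n$ of them,
$$
\mathbb P\big(R(W_{\rm out})\le(1+2\delta)R(\widehat W)\big)\ge1-\delta .
$$

For fixed $\delta$ and $\sigma$, condition (3) holds whenever $b+d=o(n^2)$. Polynomially small noise costs only logarithmic factors in this condition. No independence, concentration, or smoothness of the prior is assumed.

The comparison concerns the test error, which includes $\sigma^2$, so it does not resolve estimation errors much smaller than $\delta\sigma^2$. We have not optimized the dependence on $\delta$.

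## 4 Applications

We give two settings in which the optimum is explicit. The proofs are in Appendix B.

### 4.1 Sparse, Discrete, and Other Product Priors

Let $\theta=d^{-1/2}(\Theta_1,\dots,\Theta_d)$, where the $\Theta_j$ are i.i.d. copies of a fixed variable $\Theta$ with finite second moment. With $G\sim N(0,1)$ independent of $\Theta$, put
$$
\mathrm{mmse}(a):=\mathbb E\big(\Theta-\mathbb E[\Theta\mid\sqrt a\,\Theta+G]\big)^2,
$$
$$
f(a):=\mathrm{mmse}(a)+\sigma^2,\qquad F(a):=\int_0^af,\qquad R^*(t):=f(F^{-1}(t)).
$$

**Theorem 3.** Fix $\sigma,t,\varepsilon>0$, and let $d\to\infty$ with $n/d\to t$.

1. Every learner with $o(d^2)$ bits satisfies $\mathbb P(R(\widehat W)\ge R^*(t)-\varepsilon)\to1$.
2. An implementation of DDA with $O(d\log d)$ bits and at most $n$ samples satisfies $\mathbb P(R(W_{\rm out})\le R^*(t)+\varepsilon)\to1$.

Equivalently, the optimal effective precision obeys $da/dt=1/(\mathrm{mmse}(a)+\sigma^2)$, the equation found in statistical physics for Bayesian on-line learning. All memory sizes from a large multiple of $d\log d$ up to $o(d^2)$ are therefore equally useful.

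With unlimited memory, the Bayes error is $f(a)$ at a solution of $af(a)=t$, under the conditions of Reeves and Pfister (2019). For nonconstant $\Theta$ we have $F(a)>af(a)$, so the cost of limited memory is strictly positive.

For standard Gaussian $\Theta$, the optimal estimation error $E=R^*(t)-\sigma^2$ solves
$$\log(1/E)+\sigma^2(1/E-1)=t .$$
For uniform binary $\Theta$, the I-MMSE identity gives $\int_0^\infty\mathrm{mmse}=2\log2$. Thus, however small the fixed noise level, near-perfect recovery of $d$ binary weights with subquadratic memory takes about $1.386\,d$ samples or more.

### 4.2 Noiseless Regression

Lemma 3 is uniform in $\sigma$, so it also applies to the noiseless version of the problem of Sharan et al. (2019).

**Theorem 4.** Let $\sigma=0$, let $\theta$ be uniform on the unit sphere, and let $b=o(d^2)$. The following hold uniformly over $\varepsilon\in(0,1/2]$.

1. A $b$-bit learner with $\mathbb E\|\widehat W-\theta\|^2\le\varepsilon^2$ needs $n\ge(2-o(1))\,d\log(1/\varepsilon)$.
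2. A $b$-bit learner with $\mathbb P(\|\widehat W-\theta\|\le\varepsilon)\ge p$ needs $n\ge(2p-o(1))\,d\log(1/\varepsilon)$.

The Kaczmarz method projects its iterate onto each new equation. Started at zero, it has mean squared error exactly $(1-1/d)^n$, which matches the first bound. For $p=2/3$, the second bound raises the constant of OpenAI (2026c) from $2^{-16}/\log 2$ to $4/3$.

## 5 Conclusions

The variance reduction built into dual averaging is the best possible use of subquadratic memory in Gaussian linear regression. This holds for every bounded prior, and it gives exact learning curves and sharp constants. Our proofs use the isotropic Gaussian design in an essential way. Other designs, nonlinear responses, and the exact trade-off at quadratic memory remain open.

## References

- Y. Bekri, S. Ilandarideva, A. Juditsky, V. Perchet. Stochastic mirror descent for large-scale sparse recovery. arXiv:2210.12882, 2022.
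- T. Duncan. On the calculation of mutual information. *SIAM J. Appl. Math.*, 1970.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.*, 2011.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- D. Guo, Y. Wu, S. Shamai, S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*, 2011.
- Z.-S. Huang, C.-p. Lee. Training structured neural networks through manifold identification and variance reduction. *ICLR*, 2022.
- O. Kinouchi, N. Caticha. Optimal generalization in perceptrons. *J. Phys. A*, 1992.
- A. Manoel, F. Krzakala, E. Tramel, L. Zdeborová. Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing. *Allerton*, 2017.
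- H. B. McMahan. Follow-the-regularized-leader and mirror descent: equivalence theorems and L1 regularization. *AISTATS*, 2011.
- OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026a.
- OpenAI. Posterior replicas and conditional information in Gaussian regression. Preprint, github.com/openai/math, 2026b.
- OpenAI. Subsphere methods for memory-sample lower bounds in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026c.
- M. Opper. On-line versus off-line learning from random examples: general results. *Phys. Rev. Lett.*, 1996.
- R. Raz. Fast learning requires good memory. *FOCS*, 2016.
- G. Reeves, H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory*, 2019.
- P. Rossi, Y. Kabashima, J. Inoue. Bayesian online compressed sensing. *Phys. Rev. E*, 2016.
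- V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.
- J. Steinhardt, J. Duchi. Minimax rates for memory-bounded sparse linear regression. *COLT*, 2015.
- J. Steinhardt, S. Wager, P. Liang. The statistics of streaming sparse regression. arXiv:1412.4182, 2014.
- L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 2010.

# Appendices

## A Proofs

We repeatedly use the Donsker–Varadhan inequality
$$\mathbb E_{\mathbb P}\,h\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}\,e^{h}.\tag{4}$$
We also use $\sum_{j\in\mathbb Z}e^{-\gamma|j|}\le3/\gamma$ and $\log_+x\le x/e$.

### A.1 Proof of Lemma 1

Let $\mathcal G_k$ be generated by $\mathcal F_{k-1}$ and the residuals of block $k$. Write $z=\theta-W_{k-1}$ and $\chi_k=Q_k/R_{k-1}$.

Given $\mathcal F_{k-1}$, the residuals are i.i.d. $N(0,R_{k-1})$. Hence $\chi_k\sim\chi^2_m$, $\mathbb E\chi_k^{-1}=1/(m-2)$, and
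$$\eta_k=\frac{\kappa_km^2}{\chi_kR_{k-1}}.\tag{5}$$
Given $\mathcal G_k$, the $x_i$ are independent with laws $N(r_iz/R_{k-1},\,I-zz^\top/R_{k-1})$. Therefore
$$g_k\mid\mathcal G_k\sim N\big(\chi_kz,\ Q_k(I-zz^\top/R_{k-1})\big),\tag{6}$$
$$V_k-V_{k-1}\mid\mathcal G_k\sim N\big(\eta_k\theta+\beta_k,\ \eta_k(I-\kappa_kzz^\top/R_{k-1})\big),\qquad\beta_k:=\eta_k(\chi_k/m-1)z .$$
Put $\lambda=\kappa_k\|z\|^2/R_{k-1}\le e^{-\gamma}$. The divergence of the last law from $N(\eta_k\theta,\eta_kI)$ is
$$
\Delta_k:=\frac{\|\beta_k\|^2}{2\eta_k}+\frac{-\lambda-\log(1-\lambda)}2\le\frac{(\chi_k-m)^2}{2\chi_k}+\frac12\log\frac2\gamma .
$$
Consequently,
$$\mathbb E[\Delta_k\mid\mathcal F_{k-1}]\le\frac m{m-2}+\frac12\log\frac2\gamma\le\frac1\gamma .\tag{7}$$

Let $\nu(e^{\gamma j})\propto e^{-\gamma|j-j_0|}$, where $j_0=\lfloor\gamma^{-1}\log(m/\sigma^2)\rfloor$. If $\eta_k=e^{\gamma j}$, then (5) gives
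$$\gamma|j-j_0|\le3\gamma+|\log(\chi_k/m)|+\ell-1.$$
Also $\mathbb E|\log(\chi_k/m)|\le\mathbb E(\chi_k/m+m/\chi_k)/e\le3/e$. Thus
$$\mathbb E[-\log\nu(\eta_k)\mid\mathcal F_{k-1}]\le\ell+1+\log(3/\gamma)\le\ell+1/\gamma .\tag{8}$$
By the chain rule and convexity of KL, the divergence in the lemma is at most the sum of (7) and (8). ∎

### A.2 Proof of Lemma 2

Condition on $\mathcal G_k$, and join $V_{k-1}$ to $V_k$ by a Brownian bridge $V(\alpha)$ on $[\alpha_{k-1},\alpha_k]$. Compare this path with the reference process $dV=\theta\,d\alpha+dB$ started at $V_{k-1}$, where $B$ is a standard Brownian motion. Both have the same conditional law given the endpoint, so their divergence is $\Delta_k$.

Put $z(\alpha)=\theta-D(V(\alpha),\alpha)$. Differentiation gives $\partial_\alpha\Phi+\frac12\operatorname{tr}\nabla_V^2\Phi=-\frac12\|D\|^2$. Under the reference law, Itô's formula then yields
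$$s_k(\theta)-s_{k-1}(\theta)=\int\langle z,dB\rangle+\frac12\int\|z\|^2d\alpha .$$
Since $\|z\|\le2$, the variable
$$
\exp\Big(-\gamma\Big[s_k(\theta)-s_{k-1}(\theta)-\frac{1-\gamma}2\int\|z\|^2d\alpha\Big]\Big)=\exp\Big(-\gamma\int\langle z,dB\rangle-\frac{\gamma^2}2\int\|z\|^2d\alpha\Big)
$$
has reference mean one. Under the true law, $W_k$ is distributed as $D(V(\alpha),\alpha)$ at a uniformly random $\alpha$. Applying (4),
$$
\mathbb E[s_k(\theta)-s_{k-1}(\theta)\mid\mathcal G_k]\ge\frac{1-\gamma}2\,\eta_k\,\mathbb E[R_k-\sigma^2\mid\mathcal G_k]-\frac{\Delta_k}\gamma .
$$

For general $w$,
$$
s_k(w)-s_{k-1}(w)=s_k(\theta)-s_{k-1}(\theta)-\langle V_k-V_{k-1}-\eta_k\theta,\theta-w\rangle-\tfrac12\eta_k\|\theta-w\|^2 .
$$
The inner product has conditional mean $\langle\beta_k,\theta-w\rangle\le\frac\gamma2\eta_k\|\theta-w\|^2+\Delta_k/\gamma$. Using (7) and dropping the nonnegative term $\gamma\eta_k\sigma^2$, we get
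$$
\mathbb E[s_k(w)-s_{k-1}(w)\mid\mathcal F_{k-1}]\ge\frac12\,\mathbb E\big[(1-\gamma)\eta_kR_k-(1+\gamma)\eta_kR(w)\mid\mathcal F_{k-1}\big]-\frac2{\gamma^2}.\tag{9}
$$
By (5), the inequality $x\ge1+\log x$, and $\mathbb E\log(m/\chi_k)\ge0$,
$$
\mathbb E[\eta_kR_k\mid\mathcal F_{k-1}]\ge m\big(1-2\gamma+\mathbb E[\log(R_k/R_{k-1})\mid\mathcal F_{k-1}]\big).
$$
Also by (5),
$$\mathbb E[\eta_k\mid\mathcal F_{k-1}]\le \frac{e^{-\gamma}m^2}{(m-2)R_{k-1}}\le\frac m{R_{k-1}} .$$
Substitute these two bounds into (9). The claim follows from $(1-\gamma)(1-2\gamma)\ge1-3\gamma$, $R(w)\le R_{k-1}$, and $2/\gamma^2\le\gamma m$. ∎

### A.3 Proof of Lemma 3

We work conditionally on $Z$, suppress it from the notation, and average at the end. Write $v=v(Z)$, $c=\mathbb E\theta$, and $q=\lfloor\gamma^2m\rfloor\ge\gamma^{-2}$. Given $\Xi$, draw $\theta_1,\dots,\theta_q$ independently from the posterior, and independently of $(\theta,T)$.

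**Step 1: dependence among the replicas.** Let $\iota=I(\theta;\Xi)=I(\theta;y\mid X)$. Comparing the law of $y$ with $N(Xc,vI)$ gives $\iota\le\frac m2\log(v/\sigma^2)$.

Conditional independence gives $I(\theta_j;\theta_{<j})=\iota-I(\theta_j;\Xi\mid\theta_{<j})$. Moreover,
$$I(\theta_{\le q};\Xi)=I(\theta_{\le q};X)+I(\theta_{\le q};y\mid X)\ge I(\theta_{\le q};X)+\iota .$$
Summing over $j$,
$$
\sum_{j=2}^qI(\theta_j;\theta_{<j})=q\iota-I(\theta_{\le q};\Xi)\le(q-1)\frac m2\log\frac v{\sigma^2}-I(\theta_{\le q};X).\tag{10}
$$

**Step 2: the replicas carry information about the design.** Let $\bar\theta_j$ be the mean of $\theta_1,\dots,\theta_j$, and let $C_j=\sum_{i\le j}(\theta_i-\bar\theta_j)(\theta_i-\bar\theta_j)^\top$.

The estimate $Xc+(1-\sigma^2/v)(y-Xc)$ of $X\theta$ has mean squared error $m\sigma^2(1-\sigma^2/v)$. The posterior mean does at least as well, so
$$\mathbb E\operatorname{tr}(XC_qX^\top)=(q-1)\,\mathbb E\operatorname{tr}\mathrm{Cov}(X\theta\mid\Xi)\le(q-1)m\sigma^2(1-\sigma^2/v).$$
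Apply (4) to the law of $X$ given $\theta_{\le q}$, with the standard Gaussian law as reference and $h=-\operatorname{tr}(XC_qX^\top)/(2\sigma^2)$. This gives
$$
I(\theta_{\le q};X)\ge\frac m2\,\mathbb E\log\det(I+C_q/\sigma^2)-(q-1)\frac m2\Big(1-\frac{\sigma^2}v\Big).\tag{11}
$$

Put $w_j=\mathrm{dist}(\theta_j,\mathrm{aff}(\theta_{<j}))^2+\sigma^2$ and $a_j=\theta_j-\bar\theta_{j-1}$. We have $C_j=C_{j-1}+\frac{j-1}ja_ja_j^\top$, and the range of $C_{j-1}$ is the direction space of $\mathrm{aff}(\theta_{<j})$. Hence
$$
\frac{\det(I+C_j/\sigma^2)}{\det(I+C_{j-1}/\sigma^2)}=1+\frac{j-1}j\,a_j^\top(\sigma^2I+C_{j-1})^{-1}a_j\ge\frac{j-1}j\cdot\frac{w_j}{\sigma^2}.
$$
Multiplying over $j$ and combining with (10) and (11),
$$
\sum_{j=2}^qI(\theta_j;\theta_{<j})\le\frac m2\sum_{j=2}^q\Big(1-\frac{\sigma^2}v+\mathbb E\log\frac v{w_j}\Big)+\frac m2\log q .\tag{12}
$$

**Step 3: the message adds little to the replicas.** By the chain rule and data processing,
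$$\sum_{j=2}^qI(\theta_j;T\mid\theta_{<j})\le I(\Xi;T)\le\gamma^3m^2/2\le(q-1)\gamma m .$$
Let $J$ be uniform on $\{2,\dots,q\}$ and independent of everything else. Put $U_0=(J,\theta_{<J})$ and $w=\mathrm{dist}(\theta,\mathrm{aff}(\theta_{<J}))^2+\sigma^2$.

The triples $(\theta,T,\theta_{<j})$ and $(\theta_j,T,\theta_{<j})$ have the same law. Add the last display to (12), divide by $q-1$, and use $\log q/(q-1)\le q^{-1/2}\le\gamma$ to obtain
$$
I(\theta;T,U_0)\le\frac m2\Big(1-\frac{\sigma^2}v\Big)+\frac m2\,\mathbb E\log\frac vw+\frac32\gamma m .\tag{13}
$$

**Step 4: turning the distance into an estimation error.** Let $\hat w$ be the smallest number $ve^{\gamma i}$, $i\in\mathbb Z$, that is at least $w$. Put $\Lambda=\mathbb E\log(v/\hat w)$, so that $\mathbb E\log(v/w)\le\Lambda+\gamma$.

Since $\mathbb Ew\le\mathbb E\|\theta-\theta_1\|^2+\sigma^2\le2v$, we have $\mathbb E\hat w\le ev$. Bounding entropy by cross-entropy with the law proportional to $e^{-\gamma|i|}$,
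$$
H(\hat w)\le\mathbb E|\log(\hat w/v)|+\log\frac3\gamma=\Lambda+2\,\mathbb E\log_+\frac{\hat w}v+\log\frac3\gamma\le\Lambda+2+\log\frac3\gamma .\tag{14}
$$

Let $Y$ be the projection of $\theta$ onto $\mathrm{aff}(\theta_{<J})$, plus Gaussian noise within that subspace with variance $\gamma\hat w/q$ per direction. The subspace has dimension at most $q$. Let $M=\operatorname{tr}\mathrm{Cov}(\theta\mid T,U_0,\hat w)$, so that $\mathbb EM\le v$. The Gaussian capacity bound, the monotonicity of $k\mapsto k\log(1+a/k)$, and Jensen's inequality give
$$
I(\theta;Y\mid T,U_0,\hat w)\le\frac q2\,\mathbb E\log\Big(1+\frac M{\gamma\hat w}\Big)=\frac q2\Big(\Lambda+\mathbb E\log\frac{\hat w+M/\gamma}v\Big)\le\frac q2\Big(\Lambda+\log\frac3\gamma\Big).\tag{15}
$$

Set $U=(U_0,\hat w,Y)$. Add (13), (14) and (15), and use $2+(q/2+1)\log(3/\gamma)\le q/\gamma\le\gamma m$:
$$
I(\theta;T,U)\le\frac m2\Big(1-\frac{\sigma^2}v\Big)+\frac{m+q+2}2\,\Lambda+3\gamma m .
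$$
Let $v'=v(Z,T,U)$. Then
$$\mathbb E[v'\mid\hat w]\le\mathbb E[\|\theta-Y\|^2+\sigma^2\mid\hat w]\le(1+\gamma)\hat w,$$
so $\Lambda\le\mathbb E\log(v/v')+\gamma$. Also $\mathbb E\log(v/v')\ge0$, because $\mathbb Ev'\le v$. Since $q+2\le m$, we conclude that
$$
I(\theta;T,U)+m\,\mathbb E\log v'\le m\log v+\frac m2\Big(1-\frac{\sigma^2}v\Big)+4\gamma m .
$$
Averaging over $Z$ proves the lemma. ∎

### A.4 Proof of Theorem 1

Since $K\le2\ell/\gamma$, condition (3) gives $K\le\gamma n$, and hence $n\le N\le(1+\gamma)n$. We also have
$$m\ge\gamma^{-4}\big(\ell+\sqrt{b+d}\,\big),\qquad m\ell\le\gamma N .\tag{16}$$
Freeze the learner's state after sample $n$.

We build a transcript starting from $Z_0=\omega$. Let $\hat R_{k-1}$ be $R_{k-1}$ rounded up to the grid $\{\sigma^2e^{\gamma i}:i\ge0\}$, and put $Z'_{k-1}=(Z_{k-1},\hat R_{k-1})$. Let
$$T_k=(S_{km},\eta_k,V_k,W_k),\qquad Z_k=(Z_{k-1}',T_k,U_k),$$
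where $U_k$ is supplied by Lemma 3. The added variables affect neither algorithm.

We first check the hypothesis of Lemma 3, conditionally on $Z'_{k-1}$.

- The state $S_{km}$ carries at most $b$ nats about the block.
- By (8), $\eta_k$ carries at most $\ell+1/\gamma$.
- For $V_k$, compare its law given the block with $N(V_{k-1}+\eta_kW_{k-1},\eta_kI)$. The divergence is
$$\frac{\kappa_k\|g_k\|^2}{2Q_k}+\frac d2\big(-\kappa_k-\log(1-\kappa_k)\big).$$
By (6), $\mathbb E[\|g_k\|^2/Q_k\mid\mathcal G_k]\le\chi_k+d$. The mean divergence is thus at most $\frac m2+\frac d2\log(2/\gamma)\le m+d/\gamma$.
- The iterate $W_k$ is computed from these variables, the transcript, and fresh randomness, so it adds nothing.

The total is at most $b+\ell+m+(d+1)/\gamma$, which is at most $\gamma^3m^2/2$ by (16).

The variable $\hat R_{k-1}$ takes at most $\ell/\gamma$ values. By (2), revealing it raises $\Psi$ by at most $\log(\ell/\gamma)\le\gamma m/2$. Since $Z'_{k-1}$ determines $W_{k-1}$ and $\hat R_{k-1}$,
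$$v(Z_{k-1}')\le\mathbb E[R_{k-1}\mid Z_{k-1}']\le\hat R_{k-1}\le e^\gamma R_{k-1}.$$
Thus $1-\sigma^2/v(Z'_{k-1})\le1-\sigma^2/R_{k-1}+\gamma$, and Lemma 3 gives
$$\Psi(Z_k)-\Psi(Z_{k-1})\le\frac m2\,\mathbb E\Big(1-\frac{\sigma^2}{R_{k-1}}\Big)+5\gamma m .$$

Write $\Sigma=\frac m2\sum_{k=1}^K\mathbb E(1-\sigma^2/R_{k-1})$. Summing, and using $\sigma^2\le v\le e^\ell\sigma^2$,
$$I(\theta;Z_K)\le\Sigma+5\gamma N+m\ell .$$
On the other hand, Lemma 2 with $w=\theta$ and $s_0=0$ gives
$$\mathbb Es_K(\theta)\ge\Sigma-3\gamma N-m\ell/2 .$$
Therefore, by (16),
$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\theta\mid Z_K)\,\|\,\pi_{V_K,\alpha_K}\big)=I(\theta;Z_K)-\mathbb Es_K(\theta)\le10\gamma N .
$$
The tuple $(\omega,S_n,V_K,\alpha_K)$ is a function of $Z_K$, so convexity of KL gives the first claim. The second follows because $\pi_{V_K,\alpha_K}$ depends only on $(V_K,\alpha_K)$. ∎

### A.5 Proof of Theorem 2

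The number of samples is $mL\le(1+\gamma)(1+\delta/2+\gamma)n\le(1+\delta)n$. We may assume $\|\widehat W\|\le1$, since projection onto the ball does not increase the error. Put $K_1=L-K\le K$ and
$$\Gamma_k=s_k(\widehat W)-s_K(\widehat W),\qquad K\le k\le L .$$

**Upper bound on $\Gamma$.** Let $O=(\omega,S_n,V_K,\alpha_K)$. Define a reference law $\mathbb Q$ for $\big(O,\theta,(\eta_k,V_k)_{K<k\le L}\big)$ as follows. The variable $O$ has its true law, and $\theta\mid O\sim\pi_{V_K,\alpha_K}$. The $\eta_k$ are drawn independently from $\nu$. Given these, the increments $V_k-V_{k-1}$ are independent $N(\eta_k\theta,\eta_kI)$.

By Theorem 1, Lemma 1, the chain rule, and convexity,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le10\gamma N+K_1(\ell+2/\gamma).$$
Fix $k>K$, condition on $O$ and the $\eta$'s, and put $A=\alpha_k-\alpha_K$. Under $\mathbb Q$, the vector $V_k-V_K$ has law $\int N(Au,AI)\,\pi_{V_K,\alpha_K}(du)$. The variable $e^{\Gamma_k}$ is the likelihood ratio of $N(A\widehat W,AI)$ to this law. Hence $\mathbb E_{\mathbb Q}e^{\Gamma_k}=1$, and (4) and (16) give
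$$\mathbb E\max_{K\le k\le L}\Gamma_k\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log(K_1+1)\le11\gamma N .\tag{17}$$

**Lower bound on $\Gamma$.** Let $\tau$ be the first $k\in[K,L)$ with $R_k\le(1+\delta)R(\widehat W)$, and let $\tau=L$ if there is none. Since $\widehat W$ is $\mathcal F_K$-measurable, $\tau$ is a stopping time.

For $K<k\le\tau$ we have $1-R(\widehat W)/R_{k-1}\ge\delta/2$. By Lemma 2, the drift of $p_k(\widehat W)$ is then at least $\delta m/4-3\gamma m\ge\delta m/8$. Optional stopping gives
$$\mathbb E\Gamma_\tau\ge\frac{\delta m}8\,\mathbb E(\tau-K)-\frac{m\ell}2 .$$
Together with (16) and (17), this yields $\mathbb E(\tau-K)\le96\gamma K/\delta$. By Markov's inequality,
$$\mathbb P(\tau=L)\le192\gamma/\delta^2\le\delta/2 .$$

**The output.** By Chebyshev's inequality, $|\chi_k/m-1|\le\delta/4$ for all $k\le L$, except with probability at most $32L/(m\delta^2)\le128\gamma^3/\delta^2\le\delta/2$. On this event, if $\tau<L$, comparing the smallest $Q_k$ with $Q_{\tau+1}$ gives
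$$R(W_{\rm out})\le\frac{1+\delta/4}{1-\delta/4}\,R_\tau\le(1+2\delta)R(\widehat W).\qquad∎$$

## B Proofs for the Applications

### B.1 Proof of Theorem 3

Rescale $\Theta$ and $\sigma$ together so that $\mathbb E\Theta^2<1$. Let $\pi'$ be $\pi$ conditioned on the unit ball. The total variation distance between $\pi$ and $\pi'$ tends to zero, so it suffices to prove both statements for $\pi'$. The function $\mathrm{mmse}$ is continuous and nonincreasing on $[0,\infty)$ (Guo et al., 2011).

**Exact Gaussian observations.** Suppose first that $\theta\sim\pi$ and $V\sim N(da\,\theta,da\,I)$. The squared error of the denoiser $D_\pi$ is an average of $d$ i.i.d. variables with mean $\mathrm{mmse}(a)$. These variables are uniformly integrable over $a\ge0$, because each is at most $2\Theta^2$ plus twice a conditional expectation of $\Theta^2$. The squared error therefore converges to $\mathrm{mmse}(a)$ in probability, uniformly in $a$.

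The same holds for $\pi'$, since
$$\|D_\pi-D_{\pi'}\|\le\mathbb E\big[(1+\|\theta\|)\mathbf 1\{\|\theta\|>1\}\mid V\big],$$
and the mean of the right side tends to zero and does not depend on $a$.

**The trajectory of DDA.** Fix $\delta$ and run DDA for $\pi'$ with the parameters of Theorem 2. Then $L$ is fixed and $m/d\to h:=t/K\le\gamma t$. Put $a_k=\alpha_k/d$ and $\tilde a_k=(\alpha_{k-1}+u_k\eta_k)/d$, with $\tilde a_0=0$.

Let $\mathbb Q$ be the law under which $\theta\sim\pi'$, every pair $(\eta_k,V_k-V_{k-1})$ follows the reference law of Lemma 1, and $(u_k,\zeta_k')$ are drawn as usual. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)\le L(\ell+2/\gamma)$, which is bounded as $d\to\infty$. By (4), every event $\mathcal A$ satisfies
$$\mathbb P(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal A))},$$
so events of vanishing $\mathbb Q$-probability have vanishing $\mathbb P$-probability.

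Under $\mathbb Q$, given the $\eta$'s and $u$'s, the argument of the denoiser in Step 4 is an exact Gaussian observation with precision $d\tilde a_k$. Hence, under $\mathbb P$,
$$R_k=f(\tilde a_k)+o_{\mathbb P}(1),\qquad 0\le k\le L .$$
Since $\chi_k/m\to1$, equation (5) also gives $\eta_kR_{k-1}/m\in[e^{-3\gamma},1]$ for all $k\le L$, with probability tending to one. On this event $a_k-a_{k-1}\le m/(d\sigma^2)$, and all $a_k$ lie in a compact interval independent of $\delta$.

Write $\approx$ for equality up to an error that vanishes in probability, uniformly in $k$, as first $d\to\infty$ and then $\delta\to0$. Uniform continuity of $f$ and $f\ge\sigma^2$ give $f(a)/R_{k-1}\approx1$ on $[a_{k-1},a_k]$. Therefore
$$\frac{F(a_k)-F(a_{k-1})}h\approx\frac{\eta_kR_{k-1}}m\approx1 .$$
It follows that $F(a_k)\approx kh$ and $R_k\approx R^*(kh)$. As $R^*$ is continuous and nonincreasing, and $t\le(L-1)h\le(1+\delta)t$,
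$$R(W_{\rm out})\approx\min_{k<L}R_k\approx R^*(t).\tag{18}$$

**Conclusion.** If $b=o(d^2)$, then (3) holds for each fixed $\delta$ and all large $d$. Theorem 2 and (18), with $\delta\to0$, give the first statement.

For the second, replace $n$ by $\lfloor n/(1+\delta)\rfloor$ in the parameters, so that DDA reads at most $n$ samples. The derivation of (18) is uniform for $t$ in compact subsets of $(0,\infty)$, so (18) still holds. Fix $\delta$ small in terms of $\varepsilon$ and apply Proposition 1 below. ∎

### B.2 Proof of Theorem 4

Assume $\|\widehat W\|\le1$ as before. Fix $\gamma$ and put $m=\lceil\gamma d\rceil$. For large $d$ we have $m\ge2\gamma^{-4}$, $b\le\gamma^3m^2/2$, and $d-1>2m$.

**Positive noise.** Run the learner on samples with noise level $\sigma>0$. Starting from $\omega$, apply Lemma 3 to $\lceil n/m\rceil$ blocks, with the learner's state as the message. Then reveal whether $\|\widehat W-\theta\|\le\varepsilon$. The resulting transcript $Z$ satisfies
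$$\Psi(Z)\le m\log(1+\sigma^2)+(\tfrac12+4\gamma)(n+m)+\log2 .\tag{19}$$

For every $\mu$ with $\|\mu\|<1$,
$$\int\Big(\frac{\sqrt{1-\|\mu\|^2}}{1-\langle\mu,u\rangle}\Big)^{d-1}\pi(du)=1 .$$
Indeed, the coordinate $s$ of $u$ along $\mu$ has density proportional to $(1-s^2)^{(d-3)/2}$, and the identity is the substitution $s'=(s-\|\mu\|)/(1-\|\mu\|s)$.

Take $\mu=\mathbb E[\theta\mid Z]$. Its norm is less than one almost surely, since $I(\theta;Z)<\infty$ by (19). Apply (4) with the logarithm of the integrand above, and then Jensen's inequality:
$$I(\theta;Z)\ge\frac{d-1}2\,\mathbb E\log\frac1{1-\|\mu\|^2}\ge\frac{d-1}2\,\mathbb E\log\frac1{v(Z)} .$$
Hence
$$\Psi(Z)\ge\frac{d-1-2m}2\,\mathbb E\log\frac1{v(Z)} .\tag{20}$$
Let $p_\sigma$ be the success probability at noise level $\sigma$. We have $v(Z)\le\varepsilon^2+\sigma^2$ on success and $v(Z)\le1+\sigma^2$ always. This fact and Jensen's inequality give, respectively,
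$$
\mathbb E\log\frac1{v(Z)}\ge p_\sigma\log\frac1{\varepsilon^2+\sigma^2}-\log(1+\sigma^2),\qquad
\mathbb E\log\frac1{v(Z)}\ge\log\frac1{\mathbb E\|\widehat W-\theta\|^2+\sigma^2}.\tag{21}
$$

**Removing the noise.** Keep $d$, $n$ and the learner fixed, and let $\sigma\to0$. Given $x_t\neq0$, the noiseless response has a Lebesgue density. Translation is continuous in $L^1_{\rm loc}$, and $\phi_t$ takes finitely many values. Thus, for each time $t$ and state $s$,
$$\mathbb P\big(\phi_t(s,x_t,\langle x_t,\theta\rangle+\sigma\xi_t,\omega)\ne\phi_t(s,x_t,\langle x_t,\theta\rangle,\omega)\big)\to0 .$$
A union bound over the finitely many times and states shows that the noisy and noiseless runs agree with probability tending to one. The success probability and the mean squared error therefore converge to their noiseless values.

Combining (19), (20) and (21),
$$(d-1-2m)\,p\log(1/\varepsilon)\le(\tfrac12+4\gamma)(n+m)+\log2,$$
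with $p=1$ in the mean squared error case. Since $\log(1/\varepsilon)\ge\log2$ and $\gamma$ is arbitrary, both claims follow. ∎

## C Implementation with Finitely Many Bits

**Proposition 1.** Under the conventions of Section 3, put $P=mLd(\sigma+1/\sigma)/\gamma$. There is a learner with $O(dL\log P)$ bits whose output is within $1/P$ of the output of DDA$(m,\gamma,L)$ with probability at least $1-1/P$.

*Proof.* Take $(\zeta_k,\zeta_k',u_k)$ from the seed. Store $V$, $W$, $g$, $\alpha$, $Q$, the best iterate so far, and its value of $Q$. After each sample, round every stored number to a multiple of $2^{-B}$.

For a sufficiently large absolute constant $c$, the exact run has the following properties with probability at least $1-1/P$.

- All samples and Gaussian draws have norm at most $P^c$.
- Every $Q_k$ is at least $P^{-c}$.
- The numbers $\log(m^2/Q_k)$ are at distance at least $P^{-c}$ from each other and from $\gamma\mathbb Z$.

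The first two follow from Markov's inequality. The third holds because, given $\mathcal F_{k-1}$, the variable $\log Q_k$ has a unimodal density bounded by $\sqrt m$.

On this event all stored numbers are at most $P^{O(1)}$. As long as the accumulated error is below a suitable $P^{-O(1)}$, the rounded run selects the same weights $\eta_k$ and the same best index.

The derivatives of $D$ in $V$ and $\alpha$ are covariances under a law on the unit ball, so $D$ is $1$-Lipschitz in each argument. Also $1-\kappa_k\ge\gamma/2$, so the square root in Step 3 is evaluated away from zero. One block therefore turns an error $\epsilon$ into an error of at most $P^{O(1)}(\epsilon+2^{-B})$. Taking $B=O(L\log P)$ keeps the error below the required level through all $L$ blocks. ∎
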